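\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\tmix}{\tau_{\operatorname{mix}}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\kmax}{k_{\mathrm{max}}}
\newcommand{\R}{\mathbb R}

\title{Mixing of the No-U-Turn Sampler and the\\ Distance to the Equator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Bou-Rabee and Oberd\"orster on the mixing time of the No-U-Turn Sampler (NUTS) for the canonical Gaussian measure on $\R^d$. By rotational symmetry, only two coordinates of the chain matter. For these, Harris' drift and minorization argument works with dimension-free constants, and the drift function is the distance to an equator of the sphere. The proof needs no comparison with a non-adaptive sampler. It also improves the bound from $O(\log d\,\log\eps^{-1})$ to $O(\log(d/\eps))$ transitions and removes the non-resonance condition on the step size.
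\end{abstract}

\section{Introduction}

A typical sample from the canonical Gaussian measure $\gamma$ on $\R^d$ lies at bounded distance from the sphere of radius $\sqrt d$. More precisely, there is an absolute constant $c_0>0$ such that
\begin{equation}\label{eq:conc}
\gamma\bigl(\bigl||x|-\sqrt d\bigr|>t\bigr)\ \le\ 2e^{-c_0t^2}\qquad\text{for all }t\ge0,
\end{equation}
see \cite[Theorem 3.1.1]{Ver}. Since any one coordinate of the sample is of order one, it also lies at bounded distance from any given equator of this sphere. We show that the No-U-Turn Sampler (NUTS), started at a pole, mixes in about the time it takes to drift to the equator.

NUTS, due to Hoffman and Gelman \cite{HG}, is a Hamiltonian Monte Carlo (HMC) method that chooses its path length from the current position and velocity. Its first mixing time bound was obtained by Bou-Rabee and Oberd\"orster \cite{BO} for the target $\gamma$. They argue that the orbit length is deterministic with high probability, reduce NUTS in two stages to a non-adaptive sampler, construct two couplings of that sampler, and return to NUTS through an extension of their accept/reject framework \cite{BOmetro}. This route has since been followed for two-scale Gaussians \cite{Ob} and for biased progressive sampling \cite{GKGDT}. For strongly log-concave targets and warm starts, Balasubramanian \cite{Bal} uses conductance, again after identifying a deterministic orbit length.

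The proof below does not need to know the typical orbit length. The only fact about NUTS that it takes from the literature is that the target is invariant.

\subsection{The No-U-Turn Sampler}

We use the version of NUTS studied in \cite{BO}, with target $\gamma$, step size $h>0$ and at most $\kmax$ doublings. The Hamiltonian is $H(x,v)=(|x|^2+|v|^2)/2$, and the leapfrog map is
\begin{equation}\label{eq:leapfrog}
\Phi_h(x,v)\ =\ \bigl((1-h^2/2)\,x+h\,v,\ -h(1-h^2/4)\,x+(1-h^2/2)\,v\bigr).
\end{equation}

\paragraph{U-turn property.}
An \emph{index orbit} is an interval $I\subset\mathbb Z$ whose size $|I|$ is a power of two. Given $(x,v)$, write $(x_-,v_-)=\Phi_h^{\min I}(x,v)$ and $(x_+,v_+)=\Phi_h^{\max I}(x,v)$. We say that $I$ \emph{has a U-turn} if
\[ \min\bigl(v_+\cdot(x_+-x_-),\ v_-\cdot(x_+-x_-)\bigr)\ <\ 0 . \]

\paragraph{Orbit selection.}
Start from $I=\{0\}$ and repeat the following. Let $I'$ be $I-|I|$ or $I+|I|$ according to a fair coin. If $I'$, or an index orbit obtained from $I'$ by repeated halving, has a U-turn, return $I$. Otherwise replace $I$ by $I\cup I'$, and return it if it has a U-turn or has size $2^{\kmax}$.

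\paragraph{Index selection and transition kernel.}
From the state $x$, NUTS draws $v\sim\gamma$, selects an orbit $I$, and picks $L\in I$ with probability proportional to $\exp(-H(\Phi_h^L(x,v)))$. The next state is the position component of $\Phi_h^L(x,v)$. We write $P$ for this kernel. It satisfies $\gamma P=\gamma$, see \cite{BCM,DGKSV}.

\subsection{Main Result: Mixing of NUTS}

Let $D_\alpha=\{x:||x|^2-d|\le\alpha\}$ and $\tmix(\eps,\nu)=\inf\{n:\TV(\nu P^n,\gamma)\le\eps\}$. Fix an absolute constant $C_1>0$, on which all other constants may depend. We assume throughout that $d\ge2$, $0<\eps\le1/2$, and that the initial distribution $\nu$ and the parameters $\alpha_0,h,\kmax$ satisfy\footnote{Any constant below $1$ can replace $1/2$. Such a restriction is implicit in \cite{BO}, since the bound in Theorem~\ref{thm:BO} tends to $0$ as $\eps\to1$.}
\begin{equation}\label{eq:standing}
\max\bigl(\nu(D_{\alpha_0}^c),\,\gamma(D_{\alpha_0}^c)\bigr)\ \le\ \eps/8\qquad\text{and}\qquad h(2^{\kmax}-1)\ >\ C_1 .
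\end{equation}

\begin{theorem}[{\cite[Theorem 2]{BO}}]\label{thm:BO}
Put $\alpha=\max(\alpha_0,\sqrt d\,\log d\,\log^{3/2}\eps^{-1})$. There are constants $c_1,C_2,C_3>0$ such that, if $h\le c_1(\alpha\log d)^{-1/2}$ and
\begin{equation}\label{eq:nonres}
h(2^k-1)\ \notin\ (0,\delta)\cup(\pi-\delta,\pi+\delta]\quad\text{for all }k\in\mathbb N,\qquad\text{where }\delta=C_2\,\alpha/d,
\end{equation}
then $\tmix(\eps,\nu)\le C_3\log d\,\log\eps^{-1}$.
\end{theorem}

In \cite{BO}, double-logarithmic factors count as constants. We do not need this convention, and we deduce Theorem~\ref{thm:BO} from a stronger statement.

\begin{theorem}[Main Result]\label{thm:main}
There are constants $c,C>0$ such that, if
\begin{equation}\label{eq:hyp}
\alpha_0+\sqrt d\,\log(d/\eps)\ \le\ c\,\min(h^{-2},d),
\end{equation}
then $\tmix(\eps,\nu)\le C\log(d/\eps)$.
\end{theorem}

\begin{remark}[Gradient evaluations]
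Both theorems count transitions. A transition costs $O(1/h)$ gradient evaluations if $h2^{\kmax}=O(1)$ or, by Lemma~\ref{lem:uturn}, if $2(2^k-1)\arcsin(h/2)\in(\pi,2\pi)$ for some $k$. In these cases, for $\alpha_0=O(\sqrt d\log(d/\eps))$ and $h$ of the largest order allowed by \eqref{eq:hyp}, the total cost is $O(d^{1/4}\log^{3/2}(d/\eps))$. For other step sizes, the looping observed in \cite{BO} can make transitions expensive, but the bound on their number still holds.
\end{remark}

\subsection{Discussion of Theorem \ref{thm:main}}

\paragraph{Two coordinates suffice.}
Drift and minorization are the usual tools for geometric ergodicity, which is known for NUTS \cite{DGKSV,GKGDT}. In high dimension they give poor rates, even for Gaussian autoregressions \cite{QH}, because two typical points are far apart. However, the law of NUTS started from $x$ is invariant under rotations about the axis through $x$. Modulo these rotations the equator is a single point, and two typical points are at bounded distance. Levin, Luczak and Peres \cite{LLP} use a two-coordinate projection in a similar way for the Curie--Weiss model.

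\paragraph{Constant probabilities suffice.}
After this reduction, two estimates on a single transition remain. The drift towards the equator holds as soon as orbits are not too short. The minorization requires knowing the orbit length only on some event of constant probability, which we are free to choose. From \cite{BO} we keep the explicit leapfrog flow, the localization to a shell, the comparability of the Boltzmann weights there, and the one-shot shift of the velocity, which goes back to \cite{RR,BE}.

\paragraph{Role of condition \eqref{eq:nonres}.}
The argument in \cite[Lemma 3]{BO} uses an integer $k_*$ with $h(2^{k_*}-1)\in(\pi+\delta,2\pi-\delta)$. Condition \eqref{eq:nonres} does not always provide one. For example, a small step size $h=2\pi/(2^p-1)\ge2\delta$ satisfies \eqref{eq:nonres}, yet the lengths $h(2^k-1)$ jump from $\pi-h/2$ to $2\pi$. Thus Theorem~\ref{thm:BO} as stated already includes step sizes at which the first U-turn is missed. Lemma~\ref{lem:gap} handles these together with the step sizes that \eqref{eq:nonres} excludes.

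\subsection{An Open Problem}

The reduction to two coordinates depends on isotropy, which leaves the following question.

\begin{problem}
Can the conditions that fix the orbit length in \cite{Ob,Bal} be removed from the bounds on the number of transitions for anisotropic targets?
\end{problem}

\subsection{Paper Outline}

Section~\ref{sec:harris} proves the form of Harris' theorem that we use. Section~\ref{sec:sphere} describes leapfrog orbits and derives the drift, and Section~\ref{sec:overlap} proves the minorization. Section~\ref{sec:proof} combines them with the symmetry.

\section{Mixing from drift and minorization}\label{sec:harris}

The next lemma is Harris' theorem, proved with the weighted distance of Hairer and Mattingly \cite{HM}. In the spirit of \cite{YR}, the drift is required only on a large set.

\begin{lemma}\label{lem:harris}
Let $Q$ be a Markov kernel on a Polish space, let $U,V\ge0$ be measurable functions, and let $b\ge1$, $r>0$ and $\lambda,\beta\in(0,1]$. Assume that
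\begin{itemize}
\item[(i)] $Qe^U\le e^{U+b}$ everywhere;
\item[(ii)] $QV\le(1-\lambda)V+b$ on $\{U\le r\}$;
\item[(iii)] $\TV(Q(y,\cdot),Q(\tilde y,\cdot))\le1-\beta$ whenever $V(y)+V(\tilde y)\le4b/\lambda$.
\end{itemize}
Then, for all $y,\tilde y$ and $n$,
\[ \TV\bigl(Q^n(y,\cdot),Q^n(\tilde y,\cdot)\bigr)\ \le\ \bigl(1+V(y)+V(\tilde y)\bigr)e^{-\beta\lambda n/4}+\bigl(e^{U(y)}+e^{U(\tilde y)}\bigr)e^{bn-r}. \]
\end{lemma}

\begin{proof}
Run copies $Y_n,\tilde Y_n$ from $y,\tilde y$, coupling each transition maximally. Let $\tau$ be the first time at which one of them is outside $\{U\le r\}$. By (i), $e^{U(Y_n)-bn}$ and $e^{U(\tilde Y_n)-bn}$ are supermartingales. The maximal inequality therefore bounds $\mathbb P(\tau\le n)$ by the second term.

Put $\Lambda=4b/\beta$, $S_n=V(Y_n)+V(\tilde Y_n)$ and $W_n=(\Lambda+S_n)\ind\{Y_n\ne\tilde Y_n,\ \tau>n\}$. If $W_n=0$, then $W_{n+1}=0$. Otherwise, by (ii) and (iii), the conditional mean of $W_{n+1}$ is at most
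\begin{align*}
(1-\beta)\Lambda+(1-\lambda)S_n+2b\ &=\ (1-\beta/2)\Lambda+(1-\lambda)S_n&&\text{if }S_n\le4b/\lambda,\\
\Lambda+(1-\lambda)S_n+2b\ &\le\ (1-\beta/4)\Lambda+(1-\lambda/4)S_n&&\text{if }S_n>4b/\lambda.
\end{align*}
Both are at most $(1-\beta\lambda/4)W_n$. Hence $\mathbb P(Y_n\ne\tilde Y_n,\ \tau>n)\le\mathbb EW_n/\Lambda$ is bounded by the first term.
\end{proof}

\section{NUTS near the sphere}\label{sec:sphere}

From now on, let
\begin{equation}\label{eq:r}
U(x)\ =\ \bigl||x|-\sqrt d\bigr|\qquad\text{and}\qquad r\ =\ \min(h^{-2},d/8)/\sqrt d .
\end{equation}
\emph{In Sections \ref{sec:sphere} and \ref{sec:overlap} we assume that $r$ exceeds a sufficiently large constant.} Then $d$ is large, $h$ is small, and $h^2\sqrt d\le1$.

Put $\theta=2\arcsin(h/2)\in[h,2h]$ and $\kappa=\cos(\theta/2)=(1-h^2/4)^{1/2}$. In the variables $x$ and $w=v/\kappa$, the map \eqref{eq:leapfrog} is a rotation by the angle $\theta$. So the leapfrog positions lie on an ellipse:
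\begin{equation}\label{eq:ellipse}
\Phi_h^i(x,v)\ =\ \bigl(q(i\theta),\,\kappa\dot q(i\theta)\bigr),\qquad q(t)\ =\ \cos t\;x+\sin t\;w .
\end{equation}
Note that $\dot q(t)=q(t+\pi/2)$ lies on the same ellipse. Since $|q|^2+|\dot q|^2$ is constant,
\begin{equation}\label{eq:energy}
H(\Phi_h^i(x,v))\ =\ \frac{\kappa^2}2\bigl(|x|^2+|w|^2\bigr)+\frac{h^2}8\,|q(i\theta)|^2 .
\end{equation}

\subsection{U-turn property}

An index orbit $I$ of size $2^k$ spans the angle $T_k=(2^k-1)\theta$ and has midpoint $t_I=\theta(\min I+\max I)/2$. Define its \emph{margin} $a_k\in(-\pi,\pi]$ by $a_k\equiv\pi-T_k\pmod{2\pi}$. Seen from the midpoint, the U-turn test has an exact form.

\begin{lemma}\label{lem:uturn}
Suppose that $q$ never vanishes. An index orbit $I$ of size $2^k$ has a U-turn if and only if
\[ a_k\ <\ g(t_I),\qquad\text{where }\ g\ =\ 2\arctan\bigl(|q\cdot\dot q|/|\dot q|^2\bigr)\ \in\ [0,\pi). \]
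\end{lemma}

\begin{proof}
Let $u=T_k/2$ and evaluate $q,\dot q$ at $t_I$. Then $x_+-x_-=2\sin u\;\dot q$ and $v_\pm=\kappa(\cos u\;\dot q\mp\sin u\;q)$, so
\[ \min\nolimits_\pm\ v_\pm\cdot(x_+-x_-)\ =\ 2\kappa\bigl(\sin u\cos u\;|\dot q|^2-\sin^2u\;|q\cdot\dot q|\bigr). \]
If $\sin u=0$, this vanishes and $a_k=\pi$. Otherwise, divide by $\sin^2u$ and use $\cot u=\tan(a_k/2)$.
\end{proof}

The margins are deterministic. At any scale above $\theta^2$, they skip a window $[s,2s)$ when they first become small.

\begin{lemma}\label{lem:gap}
If $\theta^2\le s_0\le1/16$, there is $s\in[s_0/2,4s_0]$ such that the first term of $(a_k)_{k\ge0}$ below $2s$, if there is one, is also below $s$.
\end{lemma}

\begin{proof}
Try $s=s_0$ if $\theta\ge8s_0$, and $s=4s_0$ otherwise. If this fails, the first term below $2s$ is some $a=a_k\in[s,2s)$, and by the choice of $s$ either $a>\theta/2$ or $\theta^2\le a\le\theta/4$. We show that the first term below $s$ is then negative, so that $s/2$ works. For $j\ge1$,
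\[ T_{k+j}\ =\ 2^jT_k+T_j\ \equiv\ T_j-2^ja\pmod{2\pi}. \]
If $a>\theta/2$, then $T_1-2a\in(-\pi,0)$, and so $a_{k+1}<0$.

Now let $\theta^2\le a\le\theta/4$, and let $p$ be the first index with $T_p>\pi$. Then $T_p=2T_{p-1}+\theta\le2\pi+\theta$. Also $T_p\ge2\pi$: if $p\le k$, this is because $a_p\ge0$, and if $p>k$, because $T_p\ge T_{k+1}=2(\pi-a)+\theta$. Thus $2^p\theta\in[2\pi,3\pi]$ and $2^pa\in[2\pi\theta,3\pi/4]$. It follows that $T_p-2^pa\in(\pi,2\pi)$, so $a_{k+p}<0$. For $1\le j<p$ we have $0\le T_j-2^ja\le\pi-2a$, so $a_{k+j}\ge2a\ge s$.
\end{proof}

\subsection{Orbit and index selection}

Let $\ell=\min(C_1,1)$ and $\sigma=\frac12\sin(\ell/4)$. Call an index $i$ \emph{mobile} if $|\sin(i\theta)|\ge\sigma$.

\begin{lemma}\label{lem:select}
Suppose that $U(q(t))\le2r$ for all $t$. Whichever orbit $I$ is selected, at least half of its indices are mobile, and each of its indices is picked with conditional probability at least $1/(3|I|)$.
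\end{lemma}

\begin{proof}
The function $|q|^2$ varies by at most $8r\sqrt d\le8h^{-2}$. By \eqref{eq:energy}, the energies differ by at most $1$, which gives the second claim.

Since $2r\le\sqrt d/4$, we have $|q|/|\dot q|\le5/3<\sqrt3$, and so $g<2\pi/3<\pi-1$. By Lemma~\ref{lem:uturn}, no index orbit with $T_k\le1$ has a U-turn. The selection returns $I$ only if $|I|=2^{\kmax}$ or some index orbit of size at most $|I|$ has a U-turn. In both cases $\theta|I|\ge\ell$. Take a power of two $m$ with $\ell/4<m\theta\le\ell/2$. Then $2m$ divides $|I|$, so $I$ splits into pairs $\{i,i+m\}$. Each pair contains a mobile index, because $|\sin(i\theta)|+|\sin((i+m)\theta)|\ge\sin(m\theta)\ge2\sigma$.
\end{proof}

\subsection{Drift towards the equator}

Fix a unit vector $\omega$, and define the equator and the drift function by
\[ \Sigma\ =\ \{z:\ |z|=\sqrt d,\ z\cdot\omega=0\},\qquad V(x)\ =\ \dist(x,\Sigma)\ \ge\ U(x). \]

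\begin{lemma}\label{lem:drift}
Let $\lambda=\sigma^2/24$. There is an absolute constant $b\ge1$ such that $Pe^U\le e^{U+b}$ everywhere and $PV\le(1-\lambda)V+b$ on $\{U\le r\}$.
\end{lemma}

\begin{proof}
Let $z\in\Sigma$ be nearest to $x$. Then $x$ lies in the plane $F$ spanned by $z$ and $\omega$. Among the points of $F^\perp$ of norm $\sqrt d$, let $z'$ be nearest to $w$, and put $R=|w-z'|$. For any $y\in F$ of norm $\sqrt d$, the curve $\cos t\;y+\sin t\;z'$ is a great circle of the sphere, and for $y=z$ it lies in $\Sigma$. Comparing $q$ with these circles gives, for all $t$,
\begin{equation}\label{eq:circle}
U(q(t))\ \le\ U(x)+R,\qquad V(q(t))\ \le\ |\cos t|\,V(x)+R .
\end{equation}
Write $w_F,v_F$ for the projections onto $F$. As $1\le\kappa^{-1}\le1+h^2\le1+d^{-1/2}$,
\[ R\ \le\ 2|w_F|+U(w)\ \le\ 4|v_F|+2U(v)+1 . \]
Here $v_F$ is a standard Gaussian vector in two dimensions. So \eqref{eq:conc} and the Cauchy--Schwarz inequality give $\mathbb Ee^R\le e^b$ for an absolute constant $b\ge1$. By \eqref{eq:circle}, this proves the first claim.

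It also gives $\mathbb ER\le b$, and hence $\mathbb P(R\le r)\ge1/2$. If $U(x)\le r$, Lemma~\ref{lem:select} applies on this event, so $L$ is mobile with probability at least $1/12$. Thus $\mathbb E|\cos(L\theta)|\le1-\sigma^2/24$, and the second claim follows from \eqref{eq:circle}.
\end{proof}

\section{Overlap of NUTS transitions}\label{sec:overlap}

To compare transitions from two nearby points, we use velocities for which the maximum of $g$ falls in the window of Lemma~\ref{lem:gap}. A bounded perturbation of $(x,v)$ then leaves the selected orbit unchanged.

\begin{lemma}\label{lem:overlap}
For every $B>0$ there is $\beta>0$ such that, if $r$ is large enough in terms of $B$,
\[ \TV\bigl(P(x,\cdot),P(\tilde x,\cdot)\bigr)\ \le\ 1-\beta\qquad\text{whenever }\ U(x),\ U(\tilde x),\ |x-\tilde x|\ \le\ B . \]
\end{lemma}

\begin{proof}
The symbols $O(\cdot)$ and $o(1)$ refer to $r\to\infty$ with $B$ fixed, and are uniform in everything else. By \eqref{eq:ellipse},
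\[ \frac{\mathrm d}{\mathrm dt}|q|^2\ =\ 2\,q\cdot\dot q\ =\ \sqrt d\;\zeta\cdot\xi(t),\qquad \zeta=\zeta(x,w)=\frac{(2x\cdot w,\ |w|^2-|x|^2)}{\sqrt d},\quad\xi(t)=(\cos2t,\sin2t). \]
If $U(x)\le B$ and $\zeta=O(1)$, then $|q(t)|^2=d+O(\sqrt d)$ for all $t$. In that case Lemma~\ref{lem:select} applies, and
\begin{equation}\label{eq:g}
\sqrt d\;g(t)\ =\ |\zeta\cdot\xi(t)|+o(1).
\end{equation}

\emph{Step 1: Prescribing the orbit.}
Let $M=1+3B/\sigma$. Take $s$ from Lemma~\ref{lem:gap} with $s_0=8M/\sqrt d\ge\theta^2$, so that $\eta=s\sqrt d$ lies in $[4M,32M]$. Let $k$ be the first index with $a_k<2s$ or $k=\kmax$. Let $I$ be any of the $2^k$ index orbits of size $2^k$ that contain $0$, and suppose that
\begin{equation}\label{eq:window}
\bigl|\zeta-\tfrac32\eta\,\xi(t_I)\bigr|\ \le\ M .
\end{equation}
As $M\le\eta/4$, \eqref{eq:g} gives $g<2s$ everywhere and $g(t_I)>s$. By Lemmas~\ref{lem:uturn} and~\ref{lem:gap}, no index orbit smaller than $I$ has a U-turn, while $I$ has one or has maximal size. So $I$ is selected whenever the first $k$ coins lead to it, which has probability $2^{-k}$. By Lemma~\ref{lem:select}, each pair $(I,i)$ with $i\in I$ is then selected with probability at least $4^{-k}/3$.

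\emph{Step 2: The probability of such velocities.}
Let $A_I$ be the set of $v$ for which the left side of \eqref{eq:window} is at most $1$. For $v\sim\gamma$, the law of $Z=(2v\cdot x/|x|,\ (|v|^2-d)/\sqrt d)$ depends only on $d$. By the central limit theorem, it converges to $\mathcal N(0,4)\otimes\mathcal N(0,2)$. Moreover,
\[ \zeta\ =\ \Bigl(\frac{|x|}{\kappa\sqrt d}\,Z_1,\ \ \frac{Z_2}{\kappa^2}+\frac{\kappa^{-2}d-|x|^2}{\sqrt d}\Bigr), \]
where the coefficients of $Z_1,Z_2$ are $1+o(1)$ and the constant term is $O(1)$. Hence $v\in A_I$ whenever $Z$ lies in a certain disc of radius $1/2$ with center $O(1)$. Each such disc contains one of finitely many fixed discs of radius $1/4$. Therefore $\gamma(A_I)\ge\beta_0$ for a constant $\beta_0=\beta_0(B)>0$.

\emph{Step 3: Shifting the velocity.}
For mobile $i\in I$, put $u_i=\kappa\cot(i\theta)(x-\tilde x)$, so that $|u_i|\le B/\sigma$. By \eqref{eq:ellipse}, the $i$-th leapfrog positions from $(x,v)$ and from $(\tilde x,v+u_i)$ are the same point $y_i(v)$. In the variables $(x,w)$, these two initial conditions are at distance $|x-\tilde x|/|\sin(i\theta)|\le B/\sigma$. For $v\in A_I$, the derivative of $\zeta$ along the segment between them has operator norm $2\sqrt{(|x|^2+|w|^2)/d}=2\sqrt2+o(1)\le3$. So both initial conditions satisfy \eqref{eq:window}.

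Let $\varphi$ be the density of $\gamma$, and let $\varphi_i(v)=\min(\varphi(v),\varphi(v+u_i))$. By Step 1, both $P(x,\cdot)$ and $P(\tilde x,\cdot)$ dominate the measure
\[ \frac{4^{-k}}3\ \sum_I\ \sum_{i\in I\text{ mobile}}\ \int_{A_I}\ind\{y_i(v)\in\cdot\,\}\,\varphi_i(v)\,dv . \]
By Lemma~\ref{lem:select}, the double sum has at least $4^k/2$ terms. Since $\int\varphi^2/\varphi_i\le1+e^{|u_i|^2}$, the Cauchy--Schwarz inequality gives $\int_{A_I}\varphi_i\ge\gamma(A_I)^2/(1+e^{|u_i|^2})$. The measure thus has mass at least $\beta=\beta_0^2/(6+6e^{B^2/\sigma^2})$.
\end{proof}

\section{Mixing of NUTS: Proof of Main Result}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $r_0=\alpha_0/\sqrt d$, so that $U\le r_0$ on $D_{\alpha_0}$. By \eqref{eq:hyp} and \eqref{eq:r},
\begin{equation}\label{eq:rlarge}
r\ \ge\ \bigl(r_0+\log(d/\eps)\bigr)/(8c).
\end{equation}
For small $c$, the number $r$ is therefore as large as the lemmas require, and $r_0\le r\le\sqrt d/8$.

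Fix $x\in D_{\alpha_0}$ and take $\omega=x/|x|$. Let $G$ be the group of orthogonal maps that fix $\omega$. Its orbits are the level sets of $\psi(y)=(|y|,\,y\cdot\omega)$, and $U,V$ are functions of $\psi$. Every step of NUTS commutes with orthogonal maps. Hence $\psi$ maps the NUTS chain to a Markov chain with some kernel $Q$ and invariant law $\gamma\circ\psi^{-1}$. Both $P^n(x,\cdot)$ and $\gamma$ are $G$-invariant, so averaging a test function over $G$ changes neither of its integrals. Consequently,
\begin{equation}\label{eq:quotient}
\TV\bigl(P^n(x,\cdot),\gamma\bigr)\ =\ \TV\bigl(Q^n(\psi(x),\cdot),\gamma\circ\psi^{-1}\bigr)\ \le\ \int\TV\bigl(Q^n(\psi(x),\cdot),Q^n(\psi(y),\cdot)\bigr)\,\gamma(dy).
\end{equation}

We apply Lemma~\ref{lem:harris} to $Q$. Lemma~\ref{lem:drift} gives (i) and (ii). For (iii), suppose that $V(y)+V(\tilde y)\le B=4b/\lambda$. As $G$ acts transitively on $\Sigma$, we can move $\tilde y$ by an element of $G$ so that $y$ and $\tilde y$ have a common nearest point in $\Sigma$. Then $U(y),U(\tilde y),|y-\tilde y|\le B$, and Lemma~\ref{lem:overlap} gives (iii).

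On $D_{\alpha_0}$ we have $V\le3\sqrt d$. Integrating \eqref{eq:quotient} over $x\sim\nu$ and using \eqref{eq:standing}, we obtain
\[ \TV(\nu P^n,\gamma)\ \le\ \eps/4+7\sqrt d\;e^{-\beta\lambda n/4}+2e^{r_0+bn-r}. \]
Take $n=\lceil4(\beta\lambda)^{-1}\log(28\sqrt d/\eps)\rceil$. Then the second term is at most $\eps/4$, and $n\le C\log(d/\eps)$ with $C$ independent of $c$. By \eqref{eq:rlarge}, the third term is at most $\eps/4$ when $c$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:BO}]
We may assume $c\le1$. Take $c_1=c/10$, $C_2=1$ and $C_3=4C$. For $d\ge2$ and $\eps\le1/2$ we have $\log(d/\eps)\le4\log d\,\log^{3/2}\eps^{-1}$, so the left side of \eqref{eq:hyp} is at most $5\alpha$. The upper bound on $h$ gives $\alpha\le2c_1h^{-2}$ and, since $\alpha\log d\ge1/4$, also $h\le2c_1$. Condition \eqref{eq:nonres} with $k=1$ gives $h\ge\delta$, so $\alpha\le hd\le2c_1d$. Hence \eqref{eq:hyp} holds, and Theorem~\ref{thm:main} yields $\tmix(\eps,\nu)\le C\log(d/\eps)\le C_3\log d\,\log\eps^{-1}$.
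\end{proof}

\begin{thebibliography}{99}

\bibitem{Bal} K.~Balasubramanian. A profile-separation framework for quantitative convergence of No-U-Turn Samplers. arXiv:2608.06336, 2026.

\bibitem{BCM} N.~Bou-Rabee, B.~Carpenter and M.~Marsden. GIST: Gibbs self-tuning for locally adaptive Hamiltonian Monte Carlo. arXiv:2404.15253, 2024.

\bibitem{BE} N.~Bou-Rabee and A.~Eberle. Mixing time guarantees for unadjusted Hamiltonian Monte Carlo. \emph{Bernoulli} 29 (2023), 75--104.

\bibitem{BOmetro} N.~Bou-Rabee and S.~Oberd\"orster. Mixing of Metropolis-adjusted Markov chains via couplings: The high acceptance regime. \emph{Electron. J. Probab.} 29 (2024), 1--27.

\bibitem{BO} N.~Bou-Rabee and S.~Oberd\"orster. Mixing of the No-U-Turn Sampler and the geometry of Gaussian concentration. arXiv:2410.06978, 2024.

\bibitem{DGKSV} A.~Durmus, S.~Gruffaz, M.~Kailas, E.~Saksman and M.~Vihola. On the convergence of dynamic implementations of Hamiltonian Monte Carlo and No U-Turn Samplers. arXiv:2307.03460, 2023.

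\bibitem{GKGDT} S.~Gruffaz, K.~Kim, F.~Guehtar, H.~Duval-decaix and P.~Trautmann. A theoretical comparison of No-U-Turn Sampler variants: Necessary and sufficient convergence conditions and mixing time analysis under Gaussian targets. arXiv:2603.18640, 2026.

\bibitem{HM} M.~Hairer and J.~C.~Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, Birkh\"auser, 2011, 109--117.

\bibitem{HG} M.~D.~Hoffman and A.~Gelman. The No-U-Turn Sampler: Adaptively setting path lengths in Hamiltonian Monte Carlo. \emph{J. Mach. Learn. Res.} 15 (2014), 1593--1623.

\bibitem{LLP} D.~A.~Levin, M.~J.~Luczak and Y.~Peres. Glauber dynamics for the mean-field Ising model: cut-off, critical power law, and metastability. \emph{Probab. Theory Related Fields} 146 (2010), 223--265.

\bibitem{Ob} S.~Oberd\"orster. On accelerated mixing of the No-U-turn Sampler. arXiv:2507.13259, 2025.

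\bibitem{QH} Q.~Qin and J.~P.~Hobert. On the limitations of single-step drift and minorization in Markov chain convergence analysis. arXiv:2003.09555, 2020.

\bibitem{RR} G.~O.~Roberts and J.~S.~Rosenthal. One-shot coupling for certain stochastic recursive sequences. \emph{Stochastic Process. Appl.} 99 (2002), 195--208.

\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{YR} J.~Yang and J.~S.~Rosenthal. Complexity results for MCMC derived from quantitative bounds. arXiv:1708.00829, 2017.

\end{thebibliography}

\end{document}
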